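# Losses Scored from k Samples Match the Mixability of Log Loss up to k² Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Among normalised proper losses on $n$ outcomes, log loss is the most mixable, with constant $\ln n$. It cannot be scored without bias from a fixed number of draws from the forecast. The Brier score needs only two draws, but its normalised constant is below $1$. We ask how mixable a loss can be when $k$ draws are allowed, and determine the answer up to an additive error that vanishes as $k\to\infty$, uniformly in $n$. The best constant is $\ln n-(4+o(1))(n-1)/k^2$ when $n\ll k^2$, and $2\ln(k/2)+2\gamma-1+o(1)$ when $n\gg k^2$, where $\gamma$ is Euler's constant. A least squares problem in one variable describes the transition and supplies asymptotically optimal losses. We also show that bounding the scores by $B$ moves the threshold from $k^2$ to $k\min\{k,\ln B\}$.

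## 1. Introduction

A learner who combines the forecasts of $N$ experts can stay within a constant of the best of them, however long the game lasts, provided the loss is *mixable* (Vovk, 1998). That constant is $(\ln N)/\eta$, where $\eta$ is the mixability constant of the loss. Van Erven, Reid and Williamson (2012) showed that $\eta$ measures the curvature of the Bayes risk against that of Shannon entropy. They deduced that, once the scale of the loss is fixed, no proper loss is more mixable than log loss.

Log loss requires the probability that the forecast gave to the outcome. A simulator, a weather ensemble or an implicit generative model may only supply draws from its forecast. The losses that can be scored without bias from $k$ draws are polynomials of degree at most $k$ (Kimpara et al., 2023). This excludes log loss. It admits the Brier score, which is mixable (Vovk and Zhdanov, 2009), but whose normalised constant stays bounded as the number of outcomes grows.

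Which loss, then, is the most mixable among those that can be scored from $k$ draws? To our knowledge this question has not been considered. We answer it asymptotically, for every number of outcomes (Theorems 9 and 11). As $k$ grows, the gap to log loss vanishes exactly when $k/\sqrt n\to\infty$. The main step shows that sums of polynomials in one variable are asymptotically optimal among all polynomial Bayes risks (Theorem 8). Section 5 treats bounded scores and a second way of fixing the scale. Section 6 relates the results to earlier work.

## 2. Setting

Let $n\ge2$. Outcomes lie in $[n]:=\{1,\dots,n\}$ and forecasts lie in the probability simplex $\Delta^n$. A loss $\ell$ charges $\ell_y(q)$ for the forecast $q$ when the outcome is $y$. For $\eta>0$, it is *$\eta$-mixable* if for all forecasts $q^1,\dots,q^N$ and weights $\lambda\in\Delta^N$ there is a forecast $q$ with

$$e^{-\eta\ell_y(q)}\ge\sum_j\lambda_je^{-\eta\ell_y(q^j)}\qquad\text{for all }y\in[n].\tag{1}$$

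The aggregating algorithm then has regret at most $(\ln N)/\eta$ against $N$ experts. The *mixability constant* is the supremum of such $\eta$.

We write $p'$ for the transpose of $p$, $e_i$ for the vertices of $\Delta^n$, and $u$ for the uniform distribution. The derivative in direction $v$ is $\partial_v$. Entropy is $H(p):=-\sum_ip_i\ln p_i$ and relative entropy is $\mathrm{KL}$. The harmonic numbers are $h_m:=\sum_{j=1}^m1/j$, with $h_0=0$. The positive constants $c$ and $C$ may change from line to line. They are absolute, as are the constants in $O(\cdot)$. Appendix A states the classical facts about polynomials that we use.

## 3. Proper k-Sample Losses

A loss is *proper* if its excess risk

$$D_\ell(p,q):=p'\ell(q)-p'\ell(p)$$

is always nonnegative. Its *Bayes risk* is then $L(p):=p'\ell(p)$. Following van Erven et al. (2012), we call it *fair* if $L(e_i)=0$ for all $i$, and *normalised* if in addition $\max_pL(p)=1$.

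Let $k\ge2$. We call $\ell$ a *$k$-sample loss* if there is a real-valued *score* $s$ such that

$$\ell_y(q)=\mathbb E\,s(y;X_1,\dots,X_k),$$

where $X_1,\dots,X_k$ are drawn independently from $q$. For example, $1+\mathbf 1[X_1=X_2]-\mathbf 1[X_1=y]-\mathbf 1[X_2=y]$ gives the Brier score. Our object of study is

$$\eta(n,k):=\sup\{\eta:\text{ some normalised proper $k$-sample loss on $[n]$ is $\eta$-mixable}\}.$$

### 3.1 First Properties

The first lemma combines the representation of proper losses by Savage (1971) with the polynomial form of sample-based losses.

**Lemma 1** *The Bayes risks of proper $k$-sample losses are exactly the concave polynomials on $\Delta^n$ of degree at most $k$. The loss is recovered from*

$$\ell_y(q)=L(q)+\partial_{e_y-q}L(q).\tag{2}$$

**Proof** The expectation of a score is a polynomial in $q$ of degree at most $k$. Conversely, every monomial of degree at most $k$ is the probability of an event determined by the draws.

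If $\ell$ is a proper $k$-sample loss, then $L$ is a polynomial, and it is concave because it is a minimum of linear functions. For interior $q$, the function $p\mapsto p'\ell(q)$ is tangent to $L$ at $q$. This gives (2), which extends to the boundary by continuity. In the coordinates $q_1,\dots,q_{n-1}$, formula (2) for $y=n$ multiplies each monomial of $L$ of degree $j$ by $1-j$. Hence $\deg L\le k$.

Conversely, for a concave polynomial $L$ of degree at most $k$, formula (2) defines a proper loss of degree at most $k$ with Bayes risk $L$. ∎

**Lemma 2** *A proper $k$-sample loss is $\eta$-mixable if and only if $H-\eta L$ is concave, or equivalently $\eta D_\ell\le\mathrm{KL}$.*

For strictly proper losses this is a case of Theorem 10 of van Erven et al. (2012). Appendix B gives a proof that does not need strictness.

It is convenient to fix the mixability and let the scale vary.

**Condition A** *The loss is a fair, proper, $1$-mixable $k$-sample loss.*

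By Lemmas 1 and 2, this says that $L$ is a polynomial of degree at most $k$ vanishing at the vertices, and that both $L$ and $H-L$ are concave. In particular $0\le L\le H$. Multiplying a loss by a constant divides its mixability constant by the same amount, so

$$\eta(n,k)=\sup\Big\{\max_pL(p):\ \ell\text{ satisfies Condition A}\Big\}\le\ln n.\tag{3}$$

For $k=2$ we can write $L=\sum_{i<j}d_{ij}p_ip_j$. Concavity of $H-L$ at the midpoint of each edge forces $d_{ij}\le2$. The Brier score has all $d_{ij}=2$ and is $1$-mixable (Vovk and Zhdanov, 2009). Thus $\eta(n,2)=1-1/n$.

## 4. The Best Mixability Constant

The curvature of entropy is unbounded near the boundary of the simplex, so a polynomial must fall short of it there. We call a polynomial $r$ a *deficit* if

$$r(0)=1\qquad\text{and}\qquad0\le r\le1\text{ on }[0,1].$$

It will record the missing fraction of the curvature. If $\deg r\le k$, Markov's inequality applied to $2r-1$ gives

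$$1-r(t)\le\min\{1,k^2t\},\qquad\int_0^1\frac{1-r(t)}t\,dt\le1+2\ln k.\tag{4}$$

### 4.1 The Binary Case

Along a segment from a facet to the opposite vertex, a multiclass loss behaves like a binary one.

**Lemma 3** *Suppose $\ell$ satisfies Condition A. Let $p_i=0$ and put $p^t:=(1-t)p+te_i$. There is a deficit $r$ of degree at most $k$ such that*

$$\ell_i(p^t)=\int_t^1\frac{1-r(z)}z\,dz.\tag{5}$$

**Proof** Let $\psi(t):=L(p^t)$ and $r(t):=1+t(1-t)\psi''(t)$. The second derivative of $H(p^t)$ is $-1/(t(1-t))$, so concavity of $L$ and $H-L$ makes $r$ a deficit. By (2),

$$\ell_i(p^t)=\psi(t)+(1-t)\psi'(t).$$

This function vanishes at $t=1$ and has derivative $-(1-r(t))/t$. ∎

Every forecast has the form $p^t$, so (4) already gives $\eta(n,k)\le1+2\ln k$. In the other direction, we can build a multiclass loss from one deficit per outcome.

**Lemma 4** *Let $r_1,\dots,r_n$ be deficits of degree at most $k-1$. Then*

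$$\ell_y(q):=\int_{q_y}^1\frac{1-r_y(t)}t\,dt+\int_0^1r_y(t)\,dt-\sum_i\int_0^{q_i}r_i(t)\,dt\tag{6}$$

*satisfies Condition A. At interior points its Bayes risk has $-\partial_v^2L(p)=\sum_iv_i^2(1-r_i(p_i))/p_i$, and everywhere*

$$H(p)-L(p)\le\sum_i(1-p_i)\int_0^1\min\{1,p_i/t\}\,r_i(t)\,dt.\tag{7}$$

**Proof** Define

$$\phi_i(a):=\int_0^1\big(\min\{a,t\}-at\big)\frac{1-r_i(t)}t\,dt.$$

This function vanishes at $0$ and $1$. Its second derivative $-(1-r_i(a))/a$ is a polynomial of degree at most $k-2$ and lies between $-1/a$ and $0$. Hence $L(p):=\sum_i\phi_i(p_i)$ has the properties required by Condition A, and (2) gives (6).

Replacing $r_i$ by $0$ in the integral gives $-a\ln a$. Inequality (7) now follows from $\min\{a,t\}-at\le(1-a)\min\{a,t\}$. ∎

### 4.2 An Extremal Problem for a Single Outcome

Inequality (7) suggests the following least squares problem. For $a\in[0,1]$ and $m\ge0$, let

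$$\Lambda_m(a):=\min_{\substack{\deg P\le m\\P(0)=1}}\int_0^1\min\{1,a/t\}\,P(t)^2\,dt,\qquad\Phi_m(a):=-a\ln a-\Lambda_m(a).\tag{8}$$

Thus $\Lambda_m(a)$ is the value at $0$ of the Christoffel function of the weight $\min\{1,a/t\}$. By the Markov–Lukács theorem, every deficit $r$ of degree at most $2m$ satisfies

$$\int_0^1\min\{1,a/t\}\,r(t)\,dt\ge\Lambda_m(a).\tag{9}$$

Expanding $P$ in Legendre polynomials and using Cauchy–Schwarz gives

$$\Lambda_m(a)\le\Lambda_m(1)=\Big(\sum_{j=0}^m(2j+1)\Big)^{-1}=\frac1{(m+1)^2}.\tag{10}$$

The constraint $P^2\le1$, which properness requires, is absent from (8). The next lemma shows that it holds automatically.

**Lemma 5** *For $a\in(0,1]$, let $P_a$ be the minimiser in (8). Then $P_a^2$ is a deficit. The function $\Phi_m$ is continuous and concave on $[0,1]$, and*

$$\Phi_m(a)-a\Phi_m'(a)=a\big(1-P_a(1)^2\big).\tag{11}$$

**Proof** The first-order conditions say that $P_a$ is orthogonal to all polynomials of degree below $m$ with respect to the weight $w_a(t):=\min\{a,t\}$. Hence $P_a(t)=\prod_{j=1}^m(1-t/z_j)$ with all $z_j\in(0,1)$.

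We adapt the argument of Szegő (1975, Theorem 7.2). Put

$$J(x):=\int_0^xw_a(t)\,(P_a^2)'(t)\,dt=2\sum_j\int_0^x\frac{w_a(t)P_a(t)^2}{t-z_j}\,dt.$$

Each summand is nonpositive. This is immediate when $x\le z_j$. When $x>z_j$, orthogonality turns the summand into minus the integral over $[x,1]$, where the integrand is nonnegative. Since $J(t)/w_a(t)\to0$ as $t\to0$, integration by parts gives

$$P_a(x)^2-1=\int_0^x\frac{J'}{w_a}=\frac{J(x)}{w_a(x)}+\int_0^x\frac{Jw_a'}{w_a^2}\le0.$$

So $P_a^2$ is a deficit.

The quadratic form in (8) is positive definite and continuously differentiable in $a>0$. Therefore $\Lambda_m'(a)=\int_a^1P_a(t)^2\,dt/t$. Orthogonality gives $J(1)=0$, which after integration by parts reads $\int_0^aP_a^2=aP_a(1)^2$. It follows that

$$\Lambda_m(a)-a\Lambda_m'(a)=aP_a(1)^2,$$

which is (11).

For $a<b$, the ratio $w_b/w_a$ is nondecreasing. By Markov's theorem on zeros, each $z_j$ is nondecreasing in $a$. Thus $|P_a(1)|=\prod_j(1/z_j-1)$ is nonincreasing. As it is also at most $1$, the right side of (11) is nondecreasing in $a$.

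The derivative of $g(S):=S\Phi_m(1/S)$ is the left side of (11) at $a=1/S$. Hence $g$ is concave on $[1,\infty)$, and its perspective $\Phi_m(a)=a\,g(1/a)$ is concave on $(0,1]$. Continuity at $0$ follows from $0\le\Lambda_m(a)\le\Lambda_0(a)=a-a\ln a$. ∎

We also need to know how much is gained by raising the degree. Let $Q_m$ be the Legendre polynomial on $[0,1]$ with $Q_m(0)=1$.

**Lemma 6** *For $a\in[0,1]$ we have $\Phi_0(a)=-a$, and*

$$0\le\Phi_m(a)-\Phi_{m-1}(a)\le\frac{2a}m\qquad(m\ge1).$$

*Moreover,*

$$(2h_m-1)a-2m^2a^2\le\Phi_m(a)\le(2h_m-1)a.\tag{12}$$

**Proof** The value of $\Phi_0$ and the monotonicity in $m$ follow from (8). Let $a>0$ and $V:=Q_m-Q_{m-1}$. Then $V/t$ is a polynomial of degree $m-1$ whose leading coefficient is $-2(2m-1)/m$ times that of $Q_{m-1}$. So $\int_0^1Q_mV/t=0$ and $\int_0^1Q_{m-1}V/t=-2/m$. Consequently

$$\int_0^1\frac{V^2}t\,dt=\int_0^1\frac{Q_{m-1}^2-Q_m^2}t\,dt=\frac2m.\tag{13}$$

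Because $w_a$ is nondecreasing, the zeros of $P_a$ are at least those of $Q_m$. The ratio $\xi$ of the leading coefficient of $P_a$ to that of $Q_m$ therefore lies in $(0,1]$. The polynomial $P_a-\xi V$ has degree at most $m-1$ and equals $1$ at $0$. Since $V(0)=0$, the polynomials $P_a$ and $V$ are orthogonal for the weight in (8). Hence $\Lambda_{m-1}(a)\le\Lambda_m(a)+2a/m$. Summing gives the upper bound in (12).

For the lower bound, use $P=Q_m$ in (8). By (13), $\int_0^1(1-Q_m^2)\,dt/t=2h_m$, so

$$\Phi_m(a)+a\ge2h_ma-\int_0^a\Big(\frac at-1\Big)\big(1-Q_m(t)^2\big)\,dt.$$

By (4), $1-Q_m(t)^2\le4m^2t$, so the last integral is at most $2m^2a^2$. ∎

### 4.3 Relating Many Outcomes to the Binary Case

A general Bayes risk is not a sum over outcomes, and it can have a different deficit on every segment. Bounding the integral in (5) on one segment is too crude: the deficit $Q_m^2$ makes it $2h_m$, whereas (12) suggests that the answer is at most $2h_m-1$. We therefore apply Lemma 3 to all outcomes in turn, along a martingale.

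Extend $L$ to nonnegative vectors by $\bar L(w):=|w|L(w/|w|)$ and $\bar L(0):=0$, where $|w|:=\sum_iw_i$. Define $\bar H$ in the same way.

**Lemma 7** *Suppose $\ell$ satisfies Condition A. Let $p$ be interior and let $x_i\ge p_i$. Let $W_1,\dots,W_n$ be independent, with $W_i=x_i$ with probability $p_i/x_i$ and $W_i=0$ otherwise. Put*

$$S_i:=\sum_{j<i}W_j+\sum_{j>i}p_j,\qquad\sigma_i(t):=\frac{S_it}{1-t},$$

$$G_i(t):=\min\{p_i,\sigma_i(t)\}-\frac{p_i}{x_i}\min\{x_i,\sigma_i(t)\}\in[0,p_i].$$

*There are deficits $r_i$ of degree at most $k$, depending on $W_1,\dots,W_{i-1}$, such that*

$$L(p)=\mathbb E\bar L(W)+\sum_i\mathbb E\int_0^1G_i(t)\frac{1-r_i(t)}t\,dt\tag{14}$$

*and*

$$H(p)-L(p)\ge\sum_i\mathbb E\int_0^1G_i(t)\frac{r_i(t)}t\,dt.\tag{15}$$

**Proof** Replace the coordinates of $p$ by those of $W$, one at a time. At step $i$, condition on $W_1,\dots,W_{i-1}$ and let

$$w:=(W_1,\dots,W_{i-1},0,p_{i+1},\dots,p_n),\qquad F(z):=\bar L(w+ze_i).$$

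If $S_i=0$, then $F$ and $G_i$ vanish and any deficit will do. Otherwise take $r_i$ from Lemma 3 applied to $w/S_i$. By (2), $F'(z)$ is the loss (5) at $t=z/(S_i+z)$. Exchanging the order of integration gives

$$F(z)-F(0)=\int_0^1\min\{z,\sigma_i(t)\}\frac{1-r_i(t)}t\,dt.$$

Thus $F(p_i)-\mathbb EF(W_i)$ is the $i$th integral in (14), and the sum telescopes.

The same calculation applies to $H$ with every $r_i$ replaced by $0$. Subtracting the two identities and using $\bar L\le\bar H$ gives (15). ∎

### 4.4 Completion of the Argument

We can now identify the upper envelope of all Bayes risks that satisfy Condition A.

**Theorem 8** *Let $n,k\ge2$ and $m=\lfloor(k-1)/2\rfloor$. For every $p\in\Delta^n$,*

$$\sum_i\Phi_m(p_i)\le\sup_\ell L(p)\le\sum_i\Phi_m(p_i)+\frac{C\ln k}{\sqrt k},$$

*where the supremum is over the losses that satisfy Condition A.*

**Proof** For the lower bound, apply Lemma 4 with $r_i=P_{p_i}^2$, which is a deficit by Lemma 5. If $p_i=0$, take $r_i=1$.

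For the upper bound we may assume by continuity that $p$ is interior. We may also assume $k\ge16$, because $L\le1+2\ln k$ and $\sum_i\Phi_m(p_i)\ge-1$. Set

$$x:=k^{-1/2},\qquad j:=\Big\lceil\frac{6\ln k}x\Big\rceil,\qquad M:=\Big\lceil\frac{k+j}2\Big\rceil.$$

Apply Lemma 7 with $x_i=\max\{p_i,x\}$. Outcomes with $p_i\ge x$ have $G_i=0$. Fix an outcome with $a:=p_i<x$, drop the index $i$, and let $I$ be its integral in (14). We claim that, for every value of $S$,

$$I\le a\ln x+\Phi_M(a)+a\Big[\beta(1-S)+10(1+\ln k)(S-1)^2+\frac3k\Big].\tag{16}$$

Here $\beta:=P_a(1)^2\in[0,1]$, with $P_a$ the minimiser of degree $M$.

*Suppose first that $|S-1|>1/2$.* By (4), $I\le a(1+2\ln k)$. Since $\Phi_M(a)\ge-a$ and $|S-1|\le2(S-1)^2$, the right side of (16) is at least

$$a\Big[-\tfrac12\ln k-1+\tfrac14(8+10\ln k)\Big]=a(1+2\ln k).$$

*Now suppose that $|S-1|\le1/2$.* As $dt/t\le d\sigma/\sigma$, we have

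$$\int_0^1G(t)\frac{dt}t\le\int_0^x\Big(\min\{a,\sigma\}-\frac{a\sigma}x\Big)\frac{d\sigma}\sigma=a\ln\frac xa.\tag{17}$$

For $t\le x/6$ we have $St\le\sigma(t)\le3t\le x/2$ and $1-3t/x\ge e^{-6t/x}\ge(1-t)^j$. On this range, therefore,

$$G(t)=\min\{a,\sigma\}\Big(1-\frac{\max\{a,\sigma\}}x\Big)\ge\Big(1-\frac ax\Big)\min\{a,St\}(1-t)^j.$$

On the remaining range,

$$\int_{x/6}^1(1-t)^j\frac{dt}t\le\frac6{xj}e^{-jx/6}\le\frac1k.$$

The product $r(t)(1-t)^j$ is a deficit of degree at most $2M$, and $a/S\le1$. So (9) and (10) give

$$\int_0^1G(t)\frac{r(t)}t\,dt\ge\Big(1-\frac ax\Big)S\Lambda_M(a/S)-\frac ak\ge S\Lambda_M(a/S)-\frac{3a}k.$$

Subtracting this from (17) yields

$$I\le a\ln x-a\ln S+S\Phi_M(a/S)+\frac{3a}k.$$

By Lemma 5, the function $S\mapsto S\Phi_M(a/S)$ is concave and has derivative $a(1-\beta)$ at $S=1$. Also $-\ln S\le1-S+(S-1)^2$ for $S\ge1/2$. These two facts prove (16).

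It remains to take expectations. Both $S_i$ and $|W|$ have variance at most $x$. For the outcomes under consideration, $\mathbb E(1-S_i)=p_i\le x$ and $\mathbb E(S_i-1)^2\le2x$. Furthermore,

$$\mathbb E\bar L(W)\le\mathbb E\bar H(W)=\mathbb E\big[|W|\ln|W|\big]-\sum_ip_i\ln x_i\le x-\sum_ip_i\ln x_i,$$

where we used $z\ln z\le z(z-1)$ and $\mathbb E|W|=1$.

Substitute these bounds into (14). The terms $p_i\ln x$ cancel. There are at most $1/x$ outcomes with $p_i\ge x$, and each has $-p_i\ln p_i\le\Phi_M(p_i)+4/k^2$ by (10). Thus

$$L(p)\le\sum_i\Phi_M(p_i)+\frac{C\ln k}{\sqrt k}.$$

By Lemma 6, replacing $M$ by $m$ costs at most $2(M-m)/(m+1)=O(k^{-1/2}\ln k)$. ∎

**Theorem 9** *Let $n,k\ge2$ and $m=\lfloor(k-1)/2\rfloor$. Then, uniformly in $n$,*

$$\boxed{\ \eta(n,k)=\ln n-\min_{\substack{\deg P\le m\\P(0)=1}}\int_0^1\min\{n,1/t\}\,P(t)^2\,dt+O\Big(\frac{\ln k}{\sqrt k}\Big).\ }\tag{18}$$

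*The error term is nonnegative. For $k\ge3$, the loss (6) with every $r_i=P_{1/n}^2$, once normalised, attains $\eta(n,k)$ within this error.*

**Proof** Since $\Phi_m$ is concave, $\sum_i\Phi_m(p_i)$ is largest at $p=u$, where it equals $\ln n-n\Lambda_m(1/n)$. Now combine (3) with Theorem 8 and the construction in its proof. ∎

**Corollary 10** *Along any sequence of pairs $(n,k)$ with $k\to\infty$, the gap $\ln n-\eta(n,k)$ tends to zero if and only if $n/k^2\to0$. For all $n,k\ge2$,*

$$\boxed{\ \eta(n,k)=2\ln\frac k2+2\gamma-1+O\Big(\frac{k^2}n+\frac{\ln k}{\sqrt k}\Big).\ }\tag{19}$$

**Proof** By Lemma 5 and (4), $P_{1/n}(t)^2\ge1-k^2t$. Integrating over $[0,\min\{1/n,k^{-2}\}]$, and using (10) with $m+1\ge k/2$, gives

$$\tfrac12\min\{1,n/k^2\}\le n\Lambda_m(1/n)\le4n/k^2.$$

Together with (18), this proves the first claim. The second follows from (12), (18) and $h_m=\ln(k/2)+\gamma+O(1/k)$. ∎

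The lower bound in (12) came from $Q_m$. So (19) is attained, after normalisation, by the explicit loss

$$\ell_y(q)=\int_{q_y}^1\frac{1-Q_m(t)^2}t\,dt-\sum_i\int_0^{q_i}Q_m(t)^2\,dt+\frac1{2m+1}.$$

When $n$ is much smaller than $k^2$, the gap to log loss can be smaller than the error in (18). A different choice of $x_i$ in Lemma 7 determines it to first order.

**Theorem 11** *For all $n,k\ge2$,*

$$\boxed{\ \frac{4(n-1)}{k^2}\Big(1-30\Big(\frac n{k^2}\Big)^{1/6}\Big)\le\ln n-\eta(n,k)\le\frac{4(n-1)}{k^2}.\ }$$

**Proof** The upper bound follows from (7) and (10), with $p=u$ and $r_i=P_{1/n}^2$ as in Theorem 9.

For the lower bound, put $\epsilon:=(10n/k^2)^{1/6}$. We may assume $\epsilon<1/20$, since otherwise the left side is negative. Let

$$\delta:=\frac\epsilon{10n}=\frac1{\epsilon^5k^2},\qquad d:=\lceil\epsilon k\rceil,\qquad M:=\lceil k/2\rceil+d.$$

As $\epsilon k\ge1$, we have $M+1\le(1+8\epsilon)k/2$. Appendix A supplies a deficit $R_d$ of degree $d$ with $R_d(t)\le3/(d^2t)$. For any deficit $r$ of degree at most $k$, apply (9) with $a=1$ to $rR_d^2$. This gives

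$$\int_0^\delta r(t)\,dt\ge\frac1{(M+1)^2}-\frac9{d^4\delta}\ge\frac4{k^2}(1-19\epsilon)=:\mu.$$

Let $\ell$ satisfy Condition A and let $p$ be interior. Call outcome $i$ *large* if $p_i\ge1/(10n)$, and let $n_1$ be the number of large outcomes. Apply Lemma 7 with $x_i=p_i/\epsilon$, so that $S_i+p_i\le1/\epsilon$.

If $i$ is large and $t\le\delta$, then $t\le\epsilon p_i\le p_i/(S_i+p_i)$, which means that $\sigma_i(t)\le p_i$. Hence

$$G_i(t)=(1-\epsilon)\sigma_i(t)\ge(1-\epsilon)S_it.$$

Since $\mathbb ES_i=1-p_i$, inequality (15) gives

$$H(p)-L(p)\ge(1-\epsilon)\mu\,(n_1-1).$$

On the other hand, $\ln n-H(p)$ is the sum of the nonnegative terms $p_i\ln(np_i)-p_i+1/n$. Each outcome that is not large contributes at least $1/(2n)\ge\mu$. Adding the two bounds, we obtain

$$\ln n-L(p)\ge(1-\epsilon)\mu\,(n-1)\ge\frac{4(n-1)}{k^2}(1-20\epsilon).$$

This extends to the boundary by continuity, and $20\cdot10^{1/6}<30$. ∎

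## 5. Bounded Scores and Pinsker's Inequality

So far we have not restricted the size of the score, which may be much larger than its expectation. We now find the cost of such a restriction.

At the same time we consider a second measure of scale. Let $\kappa_\ell$ be the largest $\kappa$ such that

$$D_\ell(p,q)\ge\frac\kappa2\|p-q\|_1^2\qquad\text{for all }p,q\in\Delta^n.$$

By Pinsker's inequality and the sharpness of its constant, log loss has $\kappa_\ell=1$. By Lemma 2, every loss satisfying Condition A has $\kappa_\ell\le1$.

Throughout this section,

$$24+2\ln k\le B\le\infty,\qquad\rho:=k\min\{k,\ln B\}.$$

**Lemma 12** *Suppose $\ell$ satisfies Condition A and has a score with $|s|\le B$. Then the deficits of Lemma 3 satisfy $1-r(t)\le C\rho t$.*

**Proof** If $\ln B\ge k$, this is (4). Otherwise let $a:=(\ln B)/k$ and write $g(z):=\ell_i(p^z)=\sum_jg_jz^j$. Expanding the expectation of the score shows that, for complex $z$ with $|z|\le a$,

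$$|g(z)|\le B(|1-z|+|z|)^k\le B^3.$$

Cauchy's estimate gives $|g_j|\le B^3a^{-j}$. By (5), $1-r(t)=-\sum_jjg_jt^j$. Truncate this sum at degree $d:=\lceil5\ln B\rceil+1$. For $0\le t\le a/4$, the remainder has absolute value at most

$$B^3\,\frac ta\sum_{j>d}j4^{1-j}\le B^3\,2^{1-d}\,\frac ta\le\frac ta.$$

The truncated sum vanishes at $0$ and is bounded by $5/4$ on $[0,a/4]$. By Markov's inequality, its slope there is at most $10d^2/a$. Hence $1-r(t)\le(10d^2+1)t/a\le C\rho t$ on this interval. For $t>a/4$, use $1-r(t)\le4t/a$. ∎

**Theorem 13** *Among the losses that satisfy Condition A and have a score with $|s|\le B$,*

$$\sup_\ell\max_pL(p)=\ln\min\{n,\rho\}+O(1),$$

$$c\min\{1,\rho/n\}\le\sup_\ell\kappa_\ell\le C\min\{1,\rho/n\}.$$

*A single loss attains both lower bounds.*

**Proof** *Upper bounds.* Lemma 12 and (5) give $\ell_i\le1+\ln(C\rho)$. Together with $L\le H$, this bounds $\max L$.

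Write $u=p^t$ as in Lemma 3, with $t=1/n$. Then

$$-\partial_{e_i-u}^2L(u)=\frac{(1-t)(1-r(t))}t\le C\rho.$$

Let $v:=\sum_i\xi_i(e_i-u)$, where the $\xi_i$ are independent uniform signs. Then $\mathbb E[-\partial_v^2L(u)]\le Cn\rho$, while $\mathbb E\|v\|_1\ge\mathbb E\,\xi'v=n-1$. The definition of $\kappa_\ell$ implies $-\partial_v^2L(u)\ge\kappa_\ell\|v\|_1^2$. Therefore $\kappa_\ell\le Cn\rho/(n-1)^2$. We have already seen that $\kappa_\ell\le1$.

*Construction.* Put

$$d:=\min\{k-1,\lfloor\log_{12}(B/2)\rfloor\},\qquad b:=\Big\lfloor\frac{k-1}d\Big\rfloor,\qquad\tau:=\frac{d^2b}3.$$

Then $d\ge1$ and $\tau\ge dk/12\ge c\rho$. Use (6) with every $r_i$ equal to

$$r(t):=R_d\big(1-(1-t)^b\big),$$

which is a deficit of degree at most $k-1$. By (20) in Appendix A and $(1-t)^{-b}-1\ge bt$, we have $r(t)\le1/(1+\tau t)$. So (7) gives

$$L(u)\ge\ln n-1-\ln(1+n/\tau)\ge\ln\min\{n,\tau\}-1-\ln2.$$

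Lemma 4 and Cauchy–Schwarz give

$$-\partial_v^2L(p)\ge\sum_i\frac{v_i^2}{p_i+1/\tau}\ge\frac{\|v\|_1^2}{1+n/\tau}.$$

By Taylor's theorem, $\kappa_\ell\ge1/(1+n/\tau)$.

*Size of the score.* Let $Z$ be the number of draws before the first occurrence of $y$, with $Z=k$ if there is none. Let $N_l$ be the number of distinct values among the first $l$ draws. For $1\le J\le k-1$, the loss (6) with deficit $(1-t)^J$ equals

$$\sum_{l=1}^J\frac{(1-q_y)^l}l-\frac{\mathbb EN_{J+1}-1}{J+1}.$$

It therefore has the score $s_J:=h_{\min\{J,Z\}}-(N_{J+1}-1)/(J+1)$.

Write $R_d(1-z)=\sum_{j=1}^dc_jz^j$, so that $\sum_jc_j=1$. All zeros of this polynomial lie in $[0,1]$. Its coefficients therefore alternate in sign, and $\sum_j|c_j|=|R_d(2)|\le6^d$.

Since (6) is affine in the deficit, $s:=\sum_jc_js_{jb}$ is a score for our loss. Each difference $s_{jb}-h_{\min\{b,Z\}}$ lies in $[-1,\ln d]$. Hence

$$|s|\le h_b+6^d2^d\le1+\ln k+B/2\le B.\qquad∎$$

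Taking $B=\infty$ and rescaling, the best mixability constant of a $k$-sample loss that obeys Pinsker's inequality has order $\min\{1,k^2/n\}$. Thus the threshold $n\approx k^2$ appears under both ways of fixing the scale. If $B$ is a fixed positive power of $k$, then order $n/\ln n$ draws are necessary and sufficient to come within a constant of log loss in either sense.

## 6. Discussion

Van Erven et al. (2012, Corollary 12) proved that log loss is the most mixable normalised loss. The special role of log loss and entropy has since been developed by Vovk (2015), Mhammedi and Williamson (2018), and Cabrera Pacheco and Williamson (2023). These works do not restrict access to the forecast. Theorem 11 sharpens the bound $\ln n$ for $k$-sample losses and recovers it as $k\to\infty$.

Unbiased scoring from draws is studied for weather ensembles by Ferro (2014) and for generative models by Kimpara et al. (2023). The latter characterise the losses available from a fixed number of draws, and obtain log loss by allowing an unbounded random number. The harmonic term in $s_J$ is a truncation of the inverse binomial sampling estimator (van Opheusden et al., 2020). The loss with score $s_{k-1}$ has $L(u)\to h_k-1$ as $n\to\infty$. By (19), this direct approach reaches only half of the best normalised constant asymptotically.

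The scale $k^{-2}$ is familiar from approximation theory. It is the order of the best uniform approximation of $-a\ln a$ by polynomials of degree $k$, which underlies the entropy estimators of Jiao et al. (2015) and Wu and Yang (2016). Our two thresholds also have counterparts in entropy estimation. That task needs order $n/\ln n$ classical samples (Valiant and Valiant, 2011), and at least $\sqrt n$ quantum queries up to logarithmic factors (Bun et al., 2018). The problem here differs in that a uniform approximation of entropy need be neither proper nor mixable, and sharp constants require control of all multivariate polynomials. Lemma 5 deals with the first issue and Theorem 8 with the second.

Two devices in the proof of Theorem 8 have precedents. Wu and Yang (2016) use independent coordinates whose sum is only approximately one in their lower bound. Multiplying by a decaying polynomial of low degree is a standard way to localise a Christoffel function.

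We have not determined $\eta(n,k)$ exactly for fixed $k\ge3$, and we do not claim that the error term in (18) is optimal. Mixability also concerns the expected score: the judge needs only draws, but the aggregating algorithm still uses the experts' forecasts.

## 7. Conclusion

We have determined asymptotically the largest mixability constant of a normalised proper loss that can be scored from $k$ draws. It follows the value $\ln n$ of log loss while $n\ll k^2$, and levels off at $2\ln(k/2)+2\gamma-1+o(1)$. Throughout this range, losses built from a single orthogonal polynomial are asymptotically optimal.

## Appendix A. Polynomials

The following four facts can be found in Szegő (1975) or Borwein and Erdélyi (1995).

*Markov's inequality.* If a real polynomial $f$ has degree at most $d$, then on an interval of length $a$ it satisfies $\max|f'|\le(2d^2/a)\max|f|$.

*The Markov–Lukács theorem.* A polynomial of degree at most $2m$ that is nonnegative on $[0,1]$ can be written as $P^2+t(1-t)Q^2$, where $P$ and $Q$ are real polynomials with $\deg P\le m$ and $\deg Q\le m-1$.

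*Markov's theorem on zeros.* Let $w$ and $\tilde w$ be positive, continuous, integrable weights on $(0,1)$. Their orthogonal polynomials of degree $m$ have $m$ simple zeros in $(0,1)$. If $\tilde w/w$ is nondecreasing, then the $j$th smallest zero for $\tilde w$ is at least the $j$th smallest zero for $w$.

*Legendre polynomials.* The polynomials $Q_m$ that are orthogonal on $[0,1]$ and have $Q_m(0)=1$ satisfy $|Q_m|\le1$ on $[0,1]$ and $\int_0^1Q_m^2=1/(2m+1)$. The leading coefficient of $Q_m$ is $(-1)^m\binom{2m}m$.

We also use a variant of the Fejér kernel. With $T_d$ the Chebyshev polynomial, let

$$R_d(z):=\frac{(1-z)\big(1-T_d(1-2z)\big)}{2d^2z},\qquad\text{so that}\qquad R_d(\sin^2\alpha)=\frac{\sin^2(d\alpha)}{d^2\tan^2\alpha}.$$

This is a polynomial of degree $d$ with $R_d(0)=1$, $R_d(1)=0$, and all zeros in $[0,1]$. The inequality $1/\sin^2y\ge1/y^2+1/3$ follows from the Laurent series when $0<|y|<\pi$, and is immediate for larger $|y|$. Combining it with $\tan\alpha\ge\alpha$ gives

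$$0\le R_d(z)\le\Big(1+\frac{d^2z}{3(1-z)}\Big)^{-1}\qquad(0\le z<1).\tag{20}$$

In particular, $R_d$ is a deficit.

## Appendix B. Proof of Lemma 2

The argument passes through the central condition of van Erven et al. (2015). By (2), the function $H-\eta L$ lies below its tangent at an interior point $q$ exactly when $\eta D_\ell(p,q)\le\mathrm{KL}(p\|q)$ for all $p$. So the last two conditions in the lemma are equivalent. We will use the Gibbs identity

$$\ln\sum_yq_ye^{f_y}=\max_{p\in\Delta^n}\big\{p'f-\mathrm{KL}(p\|q)\big\}.$$

Suppose $\ell$ is $\eta$-mixable, and put $f:=\eta(\ell(q)-\ell(p))$. Apply (1) to $q$ and $p$ with weights $1-\lambda$ and $\lambda$. Properness at $q$ gives

$$\sum_yq_y\ln\big(1-\lambda+\lambda e^{f_y}\big)\le0.$$

Dividing by $\lambda$ and letting $\lambda\to0$ gives $\sum_yq_ye^{f_y}\le1$. By the Gibbs identity, $\eta D_\ell(p,q)=p'f\le\mathrm{KL}(p\|q)$.

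Conversely, suppose $\eta D_\ell\le\mathrm{KL}$. Given forecasts $q^j$ and weights $\lambda_j$, let

$$g_y:=-\frac1\eta\ln\sum_j\lambda_je^{-\eta\ell_y(q^j)}.$$

For interior $q$ and every $p$, properness gives

$$\eta\,p'\big(\ell(q)-\ell(q^j)\big)\le\eta D_\ell(p,q)\le\mathrm{KL}(p\|q).$$

Applying the Gibbs identity and averaging over $j$ yields $\sum_yq_ye^{\eta(\ell_y(q)-g_y)}\le1$. By Jensen's inequality and continuity, $q'g\ge L(q)$ on all of $\Delta^n$.

Now let $q$ minimise $q'g-L(q)$. The derivative in direction $e_y-q$ is nonnegative, so (2) gives

$$g_y-\ell_y(q)\ge q'g-L(q)\ge0\qquad\text{for all }y.$$

This is (1). ∎
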